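# Active Sampling for Min-Max Fairness Beyond Convexity: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples min-max fair learning requires when the learner draws from the population and from groups that an auditor names as worst off. For convex problems this number does not depend on the number $g$ of groups. For general model classes, earlier bounds are linear in $g$. We prove that for classes of VC or pseudo-dimension $d$ the minimax sample complexity is
$$\tilde\Theta\Big(\frac{d}{\varepsilon^2}+\frac{d\sqrt g}{\varepsilon}\Big).$$
The upper bound extends to infinitely many overlapping groups, with $g$ replaced by the inverse of the smallest group mass. We also classify all binary VC classes. The cost is bounded in $g$ if the Littlestone dimension is finite, and otherwise it grows as $\sqrt g$, up to logarithms.

## 1 Introduction

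Min-max fairness judges a model by its loss on the group it serves worst. A natural way to improve that loss is to find this group, collect data from it, and update the model. Abernethy et al. (2022) proved that this works for convex Lipschitz problems. Their analysis uses only the *name* of a worst off group, and its $O(1/\varepsilon^2)$ training samples do not depend on how many groups there are.

Both features matter when groups are numerous, as intersections of attributes are. An outside auditor may be able to point to a badly served group without sharing data or evaluating every group for the learner. However, the guarantee covers neither classification error nor neural networks, to which Abernethy et al. apply their method as a heuristic. For general classes, the bounds available from earlier work grow linearly with the number of groups (see Section 4).

In this paper we determine what naming a worst off group is worth without convexity. Our method follows the template in Algorithm 1, which adds unlabeled data to the strategy of Abernethy et al.

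> **Algorithm 1** Worst-off sampling with a population pool
>
> 1. Draw $s$ unlabeled points from the population.
> 2. **Repeat** $T$ times:
>    - Ask which group is worst off under the current model.
>    - Draw one labeled point from that group, and some unlabeled points from groups named so far.
>    - Update the model.
> 3. Return the average of the models.

Theorem 1 gives an update rule whose excess worst-group loss is
$$\tilde O\Big(\sqrt{d/T}+d\sqrt{g/(sT)}\Big).$$
With $s=T$, the number of groups appears only in a term of order $\sqrt g/T$. Theorem 2 shows that this trade-off is optimal. It also shows that the pool is essential: a learner that samples only from named groups can need $\Omega(dg/\varepsilon)$ points, whatever its update rule. Theorem 3 gives the dependence on $g$ and $\varepsilon$ for each individual binary class.

## 2 Preliminaries

Each group $i$ in a countable index set has a distribution $D_i$ on $\mathcal X\times\mathcal Y$. There is also a population distribution, whose marginal on $\mathcal X$ is $\mu$. None of these is known to the learner.

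**Assumption 1.** For a known $\kappa\ge1$, the marginal of every $D_i$ on $\mathcal X$ is at most $\kappa\mu$.

For $g$ arbitrary groups whose uniform mixture is the population, we can take $\kappa=g$. For any family of possibly overlapping subpopulations of mass at least $\sigma$, we can take $\kappa=1/\sigma$.

A *model* is a function $f:\mathcal X\to[0,1]$, and its loss on $D$ is $v(f;D):=\mathbb E_{(x,y)\sim D}\,\ell(f(x),y)$.

**Assumption 2.** The loss $\ell:[0,1]\times\mathcal Y\to[0,1]$ is convex and 1-Lipschitz in the prediction.

This assumption says nothing about how models depend on their parameters. After rescaling, it covers the squared, hinge and logistic losses of a network with bounded outputs. In *binary classification* we take $\mathcal Y=\{0,1\}$ and $\ell(a,y)=|a-y|$. Then $v(f;D)$ is the error of predicting 1 with probability $f(x)$.

The benchmark is a class $\mathcal F$ of models. Its pseudo-dimension $d\ge1$ is the VC dimension of
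$$\mathcal H:=\{h_f:f\in\mathcal F\},\qquad h_f(x,u):=\mathbf 1\{f(x)>u\},$$
on $\mathcal W:=\mathcal X\times[0,1]$. For a binary class, $d$ is its VC dimension. We suppress measurability conditions; our constructions are measurable when $\mathcal F$ is countable. Define
$$F(f):=\sup_i v(f;D_i),\qquad \mathrm{OPT}:=\inf_{f\in\operatorname{conv}\mathcal F}F(f).$$

An **$\alpha$-auditor** receives a model $f$ and names a group $i$ with $v(f;D_i)\ge F(f)-\alpha$. It may choose among such groups adversarially, using the whole history. The learner may submit any model, and may draw independent samples from the population or from any group named so far.

A learner is **$\varepsilon$-fair** if its output satisfies $\mathbb E F(\hat f)\le\mathrm{OPT}+\varepsilon$ for all distributions and every $(\varepsilon/2)$-auditor. Its numbers of samples and audits must obey fixed finite limits, and the limit on audits may be arbitrarily large. For $g$ groups whose uniform mixture is the population, $N_{\mathcal F}(\varepsilon,g)$ is the least number of samples used by an $\varepsilon$-fair learner. Tildes hide factors polylogarithmic in the parameters.

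*Remark 1 (What is counted).* We count the learner's samples, labeled or not. As in Theorem 1 of Abernethy et al., the data used to compare groups is a separate resource. If it is counted too, the lower bound $\Omega(g/\varepsilon^2)$ of Haghtalab et al. (2022) applies.

## 3 Algorithms and Analysis

The pool supplies a finite list of hypotheses, one of which agrees with the comparator outside a small region. The auditor can steer sampling into that region, so we must keep learning there. Refitting is dangerous, because each new hypothesis may err on a new region. We therefore keep the initial hypothesis and override it only through *specialists*. A specialist makes few wrong predictions on any sequence of points, and rarely abstains on the distribution it was built for.

### 3.1 Multiscale Active Sampling

**A rule that may abstain.** Fix $Z=(z_1,\dots,z_n)\in\mathcal W^n$. For $V\subseteq\mathcal H$, let $\Pi_k(V)$ be the number of labelings that $V$ induces on $z_1,\dots,z_k$. Thus $\Pi_k(\emptyset)=0$, and $\Pi_0(V)=1$ for nonempty $V$. Write $V^{w\to b}:=\{h\in V:h(w)=b\}$.

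For nonempty $V$, call the label $b$ *$k$-light at $w$* if
$$\Pi_k(V^{w\to b})\le\tfrac23\,\Pi_k(V).$$
Call it *light* if it is $k$-light for at least $n/4$ values of $k\in\{0,\dots,n-1\}$. The rule $\mathrm{Sel}(Z,V)$ predicts 0 at $w$ if 1 is light. Otherwise it predicts 1 if 0 is light, and abstains if neither is light.

**Parameters.** Let $s\ge1$, let $T$ be a power of two, and set
$$\Lambda:=\ln(3\kappa sT),\quad M:=\lfloor10d\Lambda\rfloor,\quad R:=128d\Lambda^3,\quad U:=1+\frac{9\kappa d\Lambda}{s}.$$
Assume $T\ge RU$, since otherwise any model satisfies the bound of Theorem 1. Then $1\le\sqrt{RT/U}\le T$. Let $n_0$ be the least power of two that is at least $\sqrt{RT/U}$. The *scales* are $n=n_0,2n_0,\dots,T$.

Let $\mathcal I_n$ consist of the dyadic intervals $\{(j-1)l+1,\dots,jl\}\subseteq[T]$, where $l$ is a power of two and $n\le l\le T/2$. Then $|\mathcal I_n|<2T/n$.

**Data.** We turn each sampled $x$ into a point $(x,u)\in\mathcal W$ by attaching an independent uniform $u\in[0,1]$. Let $\mathcal H_0\subseteq\mathcal H$ contain one hypothesis for each labeling of the pool. By Sauer's lemma, $|\mathcal H_0|\le(s+1)^d$.

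Let $w_t$ be the point drawn in round $t$. Let $P_t$ be its law given the past and the named group $i_t$. When an interval $I\in\mathcal I_{n_0}$ ends, we draw a fresh unlabeled sample $Z_I$ of $|I|$ independent points from
$$P_I:=\frac1{|I|}\sum_{t\in I}P_t.$$
This uses only groups that have been named.

**Programs.** A *program of scale $n$* is a tuple $e=(h_0,(E_I)_{I\in\mathcal I_n})$, where $h_0\in\mathcal H_0$ and each $E_I\subseteq[T]$ has at most $M$ elements. The set $E_I$ is a guess of the rounds in which specialist $I$ errs. The program keeps a class $V_I$ for each specialist, initially $\mathcal H$. In round $t$ it defines a function $e_t:\mathcal W\to\{0,1\}$ as follows.

- Specialist $I$ is *silent* at $w$ if $I$ has not ended before round $t$, if $V_I=\emptyset$, or if $\mathrm{Sel}(Z_I,V_I)$ abstains at $w$.
- Otherwise its *answer* is the prediction of $\mathrm{Sel}(Z_I,V_I)$, flipped if $t\in E_I$.
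- The value $e_t(w)$ is the answer of the first non-silent specialist in a fixed order. If all are silent, it is $h_0(w)$.
- After the round, each specialist with $t\in E_I$ that answered $b$ at $w_t$ replaces $V_I$ by $V_I^{w_t\to b}$.

Let $\mathcal E_n$ be the set of programs of scale $n$. For $n<T$, the *parent* $e'$ of $e\in\mathcal E_n$ is the program of scale $2n$ obtained by deleting the intervals of length $n$. For $n=T$, the parent is the zero function. Put $\delta^e_t:=e_t-e'_t$. This function is determined before the audit in round $t$.

> **Algorithm 2** Multiscale active sampling
>
> 1. Draw the pool and form $\mathcal H_0$.
> 2. For each scale $n$ and $e\in\mathcal E_n$, set $\eta_e\leftarrow n_0/(2n)$ and $\omega_1(e)\leftarrow1/(T|\mathcal E_n|)$.
> 3. **For** $t=1,\dots,T$:
>    - Set $a_t\leftarrow\sum_e\eta_e\,\omega_t(e)\,\delta_t^e$, and let $p_t$ be $a_t$ clipped to $[0,1]$.
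>    - Submit $f_t(x):=\int_0^1p_t(x,u)\,du$ and receive $i_t$.
>    - Draw $(x_t,y_t)\sim D_{i_t}$ and a uniform $u_t$. Set $w_t\leftarrow(x_t,u_t)$.
>    - Let $c_t\in[-1,1]$ be a subgradient of $\ell(\cdot,y_t)$ at $f_t(x_t)$.
>    - Set $\gamma_t\leftarrow0$ if $c_t>0$ and $a_t(w_t)<0$, or if $c_t<0$ and $a_t(w_t)>1$. Otherwise set $\gamma_t\leftarrow c_t$.
>    - Update $\omega_{t+1}(e)\leftarrow\omega_t(e)\big(1-\eta_e\gamma_t\delta^e_t(w_t)\big)$ and advance every program.
>    - Draw $Z_I$ for each $I\in\mathcal I_{n_0}$ that ends at $t$.
> 4. Return $\bar f:=\frac1T\sum_tf_t$.

**Theorem 1.** *Under Assumptions 1 and 2, and with any $\alpha$-auditor, Algorithm 2 satisfies*
$$\mathbb EF(\bar f)\le\frac1T\sum_{t=1}^T\mathbb EF(f_t)\le\mathrm{OPT}+\alpha+1000\,\Lambda^3\left(\sqrt{\frac dT}+d\sqrt{\frac{\kappa}{sT}}\right).$$
*It draws $s$ unlabeled points from the population. From named groups it draws $T$ labeled points and at most $T\log_2T$ unlabeled points.*

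The proof uses two lemmas. The first establishes the two properties of a specialist.

**Lemma 1.** *Let $Z\in\mathcal W^n$.*

*(a) Fix $h\in\mathcal H$ and any sequence of points. Start with $V=\mathcal H$, and replace $V$ by $V^{w\to h(w)}$ whenever $\mathrm{Sel}(Z,V)$ predicts $1-h(w)$ at the current point $w$. This happens at most $10d\ln(n+1)$ times.*

*(b) Fix a nonempty $V$ and $\lambda>0$, and let $Z\sim P^n$. With probability at least $1-e^{-\lambda}$, the set on which $\mathrm{Sel}(Z,V)$ abstains has $P$-measure at most $(16d\ln(n+1)+4\lambda)/n$.*

*Proof.* (a) The class $V$ always contains $h$. By Sauer's lemma, the potential $\frac1n\sum_{k<n}\ln\Pi_k(V)$ therefore lies in $[0,d\ln(n+1)]$. When the prediction is wrong, $h(w)$ is light. The update then lowers the potential by at least $\frac14\ln\frac32>\frac1{10}$.

(b) Define
$$S_k:=\Big\{w:\Pi_k(V^{w\to0})+\Pi_k(V^{w\to1})>\tfrac43\Pi_k(V)\Big\}.$$
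This set depends only on $z_1,\dots,z_k$. Outside $S_k$, some label is $k$-light. If the rule abstains at $w$, fewer than $n/2$ indices $k$ have a $k$-light label, so $w\in S_k$ for more than $n/2$ indices. Hence the abstention set has measure at most $\frac2n\sum_{k<n}P(S_k)$.

Let $\xi_k:=\mathbf 1\{z_{k+1}\in S_k\}$. At $w=z_{k+1}$, the sum in the definition of $S_k$ equals $\Pi_{k+1}(V)$. So $\xi_k=1$ means that $\Pi_{k+1}(V)>\frac43\Pi_k(V)$. The counts are nondecreasing in $k$ and at most $(n+1)^d$, which gives $\sum_k\xi_k\le4d\ln(n+1)$. Moreover,
$$\mathbb E\big[e^{P(S_k)/2-\xi_k}\mid z_1,\dots,z_k\big]=e^{P(S_k)/2}\big(1-(1-e^{-1})P(S_k)\big)\le1.$$
Markov's inequality applied to the product gives $\sum_kP(S_k)\le2\sum_k\xi_k+2\lambda$ with probability at least $1-e^{-\lambda}$. ∎

Now fix a comparator $h\in\mathcal H$, and let $h_0\in\mathcal H_0$ agree with it on the pool. Build each $E_I$ round by round: include $t$ exactly when specialist $I$ is not silent at $w_t$ and its rule predicts $1-h(w_t)$. Then every answer at an observed point agrees with $h$, and $|E_I|\le M$ by Lemma 1(a).

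These choices define the *truthful* program $e^n\in\mathcal E_n$ at each scale, and $e^{2n}$ is the parent of $e^n$. The identity of $e^n$ depends on the whole run. However, its classes $V_I$ at the start of round $t$ depend only on $h$ and the past. Let
$$\mathrm{Err}_n:=\{t:e^n_t(w_t)\ne h(w_t)\}.$$

**Lemma 2.** *For every scale $n$, we have $\mathbb E|\mathrm{Err}_n|\le RT/n+2nU+1$. For $n<T$, we also have $\mathrm{Err}_n\subseteq\mathrm{Err}_{2n}$.*

*Proof.* Let $A:=\{h\ne h_0\}$. Let $B_t$ be the set on which all specialists of $e^n$ are silent in round $t$. Then $t\in\mathrm{Err}_n$ exactly when $w_t\in A\cap B_t$. Deleting specialists enlarges $B_t$, which proves the inclusion. Both $A$ and $B_t$ are determined before $w_t$ is drawn, so
$$\mathbb E|\mathrm{Err}_n|=\mathbb E\sum_tP_t(A\cap B_t).\tag{1}$$
Let $\nu:=\kappa\,(\mu\otimes\mathrm{Unif}[0,1])$. This measure has total mass $\kappa$, and $P_t\le\nu$ for all $t$.

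*The set $A$ is small.* We use the following bound for consistent hypotheses (Blumer et al., 1989). For $\beta\ge8/s$, the probability that some member of $\mathcal H$ agrees with $h$ on $s$ independent points, yet differs from it on a set of probability above $\beta$, is at most $2(2s+1)^d2^{-\beta s/2}$. For $\beta=8d\Lambda/s$ this is at most $1/s$. Thus
$$\mathbb E\,\nu(A)\le9\kappa d\Lambda/s\le U.\tag{2}$$

*Specialists rarely abstain on their own distributions.* Fix $I$ and condition on the history just before $Z_I$ is drawn. This fixes $P_I$. For a tuple $\mathbf a\in\mathcal W^m$ with $0\le m\le M$, let $V(\mathbf a)$ consist of the hypotheses that agree with $h$ on $\mathbf a$. Call $(Z_I,\mathbf a)$ *bad* if $\mathrm{Sel}(Z_I,V(\mathbf a))$ abstains on a set of $P_I$-measure above $64d\Lambda^2/|I|$. By Lemma 1(b) with $\lambda=(M+2)\Lambda$, this has probability at most $e^{-\lambda}$ for each fixed $\mathbf a$.

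Fix rounds $t_1<\dots<t_m$ after $I$. Given also $Z_I$, the law of $(w_{t_1},\dots,w_{t_m})$ is at most $\nu^{\otimes m}$. This follows by applying $P_t\le\nu$ to these rounds in reverse order. By Fubini's theorem, this tuple forms a bad pair with $Z_I$ with probability at most $\kappa^Me^{-\lambda}$. A union bound over intervals and sets of rounds shows that some such pair is bad with probability at most
$$2T\,(T+1)^M\kappa^Me^{-(M+2)\Lambda}\le2Te^{-2\Lambda}\le1/T.$$
Assume from now on that none is bad. Every truthful class $V_I$ has the form $V(w_{t_1},\dots,w_{t_m})$. Therefore
$$\sum_{r\in I}P_r(B_t)\le64d\Lambda^2\quad\text{for every }I\in\mathcal I_n\text{ that ends before }t.\tag{3}$$

*Counting errors.* Let $q_t:=dP_t/d\nu\in[0,1]$ and $\rho_t:=\sum_{r\le t}q_r$. At every point, $\sum_tq_t\mathbf 1\{\rho_t\le2n\}\le2n$. Integrating over $A$ gives
$$\sum_tP_t\big(A\cap\{\rho_t\le2n\}\big)\le2n\,\nu(A).\tag{4}$$

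Next let $\tau:=n\lfloor(t-1)/n\rfloor$. The set $[\tau]$ is a disjoint union of at most $\log_2T\le2\Lambda$ intervals of $\mathcal I_n$, all ending before $t$. Hence (3) gives $\int_{B_t}\rho_\tau\,d\nu\le R$. Since $t-\tau\le n$, the inequality $\rho_t>2n$ implies $\rho_\tau>n$. Thus
$$P_t\big(B_t\cap\{\rho_t>2n\}\big)\le\nu\big(B_t\cap\{\rho_\tau>n\}\big)\le R/n.\tag{5}$$
Insert (4) and (5) into (1) and use (2). The event that some pair is bad contributes at most $T\cdot(1/T)=1$. ∎

*Proof of Theorem 1.* We first bound the regret against a fixed $h\in\mathcal H$. The definition of $\gamma_t$ ensures that
$$c_t\big(p_t(w_t)-h(w_t)\big)\le\gamma_t\big(a_t(w_t)-h(w_t)\big).\tag{6}$$
Indeed, in the two cases where $\gamma_t$ is set to zero, the left side is nonpositive. In all other cases, $c_tp_t(w_t)\le c_ta_t(w_t)$.

The weights are positive and initially sum to at most 1. Their update gives $\gamma_ta_t(w_t)=\sum_e(\omega_t(e)-\omega_{t+1}(e))$. Summing over $t$ and keeping only the final weights of the truthful programs, we obtain
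$$\sum_t\gamma_ta_t(w_t)\le1-\sum_n\omega_{T+1}(e^n).\tag{7}$$

Fix a scale $n$, and write $e=e^n$ and $\eta=n_0/(2n)$. Let $N_n$ count the rounds with $\delta^e_t(w_t)\ne0$. We use $x\ge\ln x$, and $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$. These give
$$\omega_{T+1}(e)\ge\frac{\ln(\eta\,\omega_{T+1}(e))}{\eta}\ge-\frac1\eta\ln\frac1{\eta\,\omega_1(e)}-\sum_t\gamma_t\delta_t^e(w_t)-\eta N_n.\tag{8}$$
Since $|\mathcal E_n|\le(s+1)^d(T+1)^{2MT/n}$ and $\eta\ge1/(2T)$,
$$\ln\frac1{\eta\,\omega_1(e)}\le\frac{23d\Lambda^2T}{n}\le\frac{RT}{n}.$$
The increments $\delta_t^{e^n}$ sum over the scales to $e_t^{n_0}$. Combining (6)–(8), we find that on every run
$$\sum_tc_t\big(p_t(w_t)-h(w_t)\big)\le1+|\mathrm{Err}_{n_0}|+\sum_n\Big(\frac{n_0}{2n}N_n+\frac{2RT}{n_0}\Big).$$

Put $\Gamma:=\sqrt{RUT}$. The choice of $n_0$ gives $RT/n_0\le\Gamma\le n_0U\le2\Gamma$. Lemma 2 then yields $\mathbb E|\mathrm{Err}_n|\le4nU$ at every scale. For $n<T$ the inclusion in Lemma 2 gives $N_n\le|\mathrm{Err}_{2n}|$, and trivially $N_T\le T$. So $\mathbb EN_n\le8nU$, and each scale contributes at most $10\Gamma$ in expectation. There are at most $2\Lambda$ scales, so
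$$\mathbb E\sum_tc_t\big(p_t(w_t)-h(w_t)\big)\le1+8\Gamma+20\Lambda\Gamma\le29\Lambda\Gamma.\tag{9}$$

The remaining step is the online-to-batch argument of Abernethy et al. Take $h=h_f$ with $f\in\mathcal F$. Since $c_t$ does not depend on $u_t$, integrating over $u_t$ turns (9) into
$$\mathbb E\sum_tc_t\big(f_t(x_t)-f(x_t)\big)\le29\Lambda\Gamma.$$
By linearity this holds for every $f\in\operatorname{conv}\mathcal F$. The auditor's guarantee, the freshness of $(x_t,y_t)$ and the convexity of $\ell$ now give
$$\sum_t\mathbb EF(f_t)-T\alpha\le\mathbb E\sum_t\ell(f_t(x_t),y_t)\le\mathbb E\sum_t\ell(f(x_t),y_t)+29\Lambda\Gamma\le TF(f)+29\Lambda\Gamma.$$
Take the infimum over $f$, and note that $\Gamma/T\le34\Lambda^2\big(\sqrt{d/T}+d\sqrt{\kappa/(sT)}\big)$. The first inequality of the theorem follows from the convexity of $F$. Finally, the samples $Z_I$ use $T$ points for each interval length. ∎

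Taking $s=T$ gives the total cost.

**Corollary 1.** *There is an $\varepsilon$-fair learner that uses $\tilde O(d/\varepsilon^2+d\sqrt\kappa/\varepsilon)$ samples and audits.*

### 3.2 Optimality

We now consider binary classification with $g$ groups whose uniform mixture is the population. The lower bounds hold even if population draws reveal their label and group. Their proof is in Appendix A.

**Theorem 2.** *There is an absolute constant $c>0$ for which the following holds. Let $\varepsilon\le1/5$, and consider an $\varepsilon$-fair learner with at most $s$ population draws and at most $T$ draws from named groups.*

*(a) For every $d$ there is a class of VC dimension $d$ for which necessarily*
$$\Big(s+\frac d\varepsilon\Big)\Big(T+\frac d\varepsilon\Big)\ge\frac{c\,d^2g}{\varepsilon^2}.$$

*(b) For every class of infinite Littlestone dimension,*
$$\Big(s+\frac1\varepsilon\Big)\Big(T+\frac1\varepsilon\Big)\ge\frac{c\,g}{\varepsilon^2}.$$
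*This remains true if the learner may sample any group by index, with $s$ counting the draws from groups not yet named.*

*The hard instances have $\mathrm{OPT}=0$.*

Recall that the Littlestone dimension of a class is its optimal mistake bound in realizable online learning. It is infinite already for thresholds on the line. The two theorems lead to the following classification.

**Theorem 3.** *Let $\varepsilon$ be below an absolute constant. Let $\mathcal F$ be a binary class with VC dimension $d\ge1$ and Littlestone dimension $L$.*

1. *If $L<\infty$, then $\Omega(d/\varepsilon^2)\le N_{\mathcal F}(\varepsilon,g)\le O(L/\varepsilon^2)$.*
2. *If $d<\infty$ and $L=\infty$, then*
$$\Omega\Big(\frac d{\varepsilon^2}+\frac{\sqrt g}\varepsilon\Big)\le N_{\mathcal F}(\varepsilon,g)\le\tilde O\Big(\frac d{\varepsilon^2}+\frac{d\sqrt g}\varepsilon\Big).$$
3. *If $d=\infty$, then $N_{\mathcal F}(\varepsilon,g)=\infty$.*

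*The supremum of $N_{\mathcal F}(\varepsilon,g)$ over classes of VC dimension $d<\infty$ is $\tilde\Theta(d/\varepsilon^2+d\sqrt g/\varepsilon)$. Statements 1–3 also hold for learners that may sample any group by index.*

*Proof.* If all groups are identical, the auditor can always name the first one, and the problem is ordinary agnostic learning. Expected excess error $\varepsilon$ then requires $\Omega(d/\varepsilon^2)$ labeled samples, even when the marginal is known (Anthony and Bartlett, 1999, Chapter 5). This applies to fractional models too, by thresholding them at a uniformly random level. It proves statement 3 and the terms $d/\varepsilon^2$ in the lower bounds.

If $L<\infty$, there is an online learner with predictions in $[0,1]$ and absolute-loss regret $O(\sqrt{LT})$ on every sequence (Alon et al., 2021). The loss is affine in the prediction, so the same bound holds against $\operatorname{conv}\mathcal F$. Using this learner in the last step of the proof of Theorem 1 gives statement 1.

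Corollary 1 gives the other upper bounds. Setting $s=T=N_{\mathcal F}$ in Theorem 2 gives $N_{\mathcal F}\ge(\sqrt{cg}-1)/\varepsilon$ in case (b), and $N_{\mathcal F}\ge(\sqrt{cg}-1)d/\varepsilon$ in case (a). The bound $\Omega(d/\varepsilon^2)$ absorbs the subtracted terms. ∎

*Remark 2 (The role of the pool).* Suppose the only population data is an unlabeled pool of size $s\ge d/\varepsilon$. The same arguments show that the worst-case number of draws from named groups is
$$\tilde\Theta\big((d+d^2g/s)/\varepsilon^2\big).$$
With no pool, Theorem 2(a) forces $\Omega(dg/\varepsilon)$ draws. This is the cost of solving $g$ unrelated realizable problems.

## 4 Related Work

**Min-max fairness.** Abernethy et al. (2022) analyze worst-off sampling for convex problems. They also mix in population samples, as a way to trade fairness against overall loss. Theorem 2 shows that beyond convexity such samples are needed to reach fairness efficiently. Shekhar et al. (2021) treat non-convex classes under assumptions that force equal group losses at the optimum, with a bound that grows at least linearly in $g$.

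**Multi-distribution learning.** With sampling by index and no auditor, the sample complexity for VC classes is $\tilde\Theta((d+g)/\varepsilon^2)$ (Haghtalab et al., 2022; Zhang et al., 2024; see also Peng, 2024). Haghtalab et al. build a cover accurate on all groups from $\tilde O(dg/\varepsilon)$ samples. Running exponential weights on that cover against an auditor costs $\tilde O(d/\varepsilon^2+dg/\varepsilon)$. This is the best earlier bound we know in our access model. If instead all $g$ losses are reported and groups can be sampled by index, reweighting depends only logarithmically on $g$ (Chen et al., 2017). Theorem 2(b) separates these two kinds of feedback.

**Smoothed online learning.** Assumption 1 makes the auditor a smoothed adversary. If $\mu$ is known, regret depends logarithmically on $\kappa$ (Haghtalab et al., 2021). With no information about $\mu$, the optimal regret is $\tilde\Theta(\sqrt{d\kappa T})$ (Blanchard, 2025), which gives $\tilde O(d\kappa/\varepsilon^2)$ samples here. Blanchard's algorithm is the closest to ours in technique, and we borrow its chaining over dyadic epochs. Our specialists confine the errors to the fixed set $A$, which replaces $\kappa$ by $\nu(A)$. The split by accumulated density in (4) and (5) follows Xie et al. (2023).

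**Abstention and aggregation.** Goel et al. (2023) obtain few wrong predictions and rare abstentions for a known distribution, using a potential based on shattering probabilities. Lemma 1 adapts their idea to a finite sample by counting labelings of its prefixes. Experts that guess mistake times come from Ben-David et al. (2009). Our weight update is an unnormalized form of Prod (Cesa-Bianchi et al., 2007), and the clipping step follows Cutkosky and Orabona (2018).

**Square-root phenomena.** Hazan and Koren (2016), building on Aldous (1983), solve $N\times N$ games in time $\tilde O(\sqrt N/\varepsilon^2)$ using exact payoff and best-response oracles. They show that $\sqrt N$ is necessary up to logarithms. The balance between random probing and following an oracle appears in our lower bound too. Our setting has sampled losses, an approximate oracle and queries outside the model class. To handle such queries we use a random-scale martingale argument of the kind found in Drucker (2013) and Qiao and Valiant (2019).

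## 5 Discussion

**Limitations.** The results concern sample complexity, and the guarantees hold in expectation. Algorithm 2 maintains exponentially many programs, and its models need not lie in $\operatorname{conv}\mathcal F$. The auditor must be accurate on these models, which uniform convergence over $\mathcal F$ alone does not ensure. For learners that can also sample unnamed groups by index, we determine the dependence on $g$ and $\varepsilon$, but leave open the dependence of the second term on $d$.

**Contribution.** We have found the sample complexity of worst-off sampling for general model classes, up to logarithmic factors. For binary classes, the independence from $g$ seen in convex problems holds exactly when the Littlestone dimension is finite. Every other VC class pays an additional term of order $\sqrt g/\varepsilon$, and achieving it requires data from groups that the auditor has not named.

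## Appendix A: Proof of Theorem 2

We hide a sequence of informative groups among many uninformative ones, and let the auditor reveal the sequence one level at a time. The main task is to stop the learner from designing a model that singles out a later level.

**Lemma 3.** *For every $m\ge1$ and $\zeta,\delta>0$, there are an integer $n$ and random nonempty intervals*
$$J_1^+<\dots<J_m^+<J_m^-<\dots<J_1^-$$
*in $[n]$ with the following property. Fix $j\in[m]$, condition on the intervals of levels below $j$, and fix $f:[n]\to[0,1]$. With probability at least $1-\delta$, the averages of $f$ over the intervals of levels $j,\dots,m$ are all within $\zeta$ of one another.*

*Proof.* Choose integers $K_m,\dots,K_1$, in this order, so that
$$K_j\ge\frac{4r_j3^{r_j}}{\delta\zeta^2},\qquad\text{where }r_j:=1+K_{j+1}+\dots+K_m.$$
Identify $[n]$ with the words over $\{0,1,2\}$ of length $K_1+\dots+K_m$, in lexicographic order. For a word $b$, let $[b]$ be the interval of words that begin with $b$. Let $\langle f\rangle_b$ be the average of $f$ over $[b]$.

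Let $u_0$ be the empty word. Form $b_j$ by appending independent uniform letters to $u_{j-1}$, with the number of letters uniform on $\{0,\dots,K_j-1\}$. Set
$$J_j^+:=[b_j0],\qquad u_j:=b_j1,\qquad J_j^-:=[b_j2].$$
These intervals are ordered as required.

Condition on the earlier levels, which fix $u_{j-1}$. Extend $u_{j-1}$ by uniform letters, and let $Y_l$ be the average of $f$ over the interval reached after $l$ letters. This is a martingale in $[0,1]$, defined at least for $l\le K_j-1+r_j$. Its increments are orthogonal and their second moments sum to at most 1. Hence
$$\frac1{K_j}\sum_{l<K_j}\mathbb E(Y_{l+r_j}-Y_l)^2\le\frac{r_j}{K_j}.$$
Let $b$ range over the $3^{r_j}$ extensions of $b_j$ by $r_j$ letters. The last inequality says that
$$\mathbb E\sum_b\big(\langle f\rangle_b-\langle f\rangle_{b_j}\big)^2\le3^{r_j}r_j/K_j.$$
By Markov's inequality, with probability at least $1-\delta$ every such $\langle f\rangle_b$ is within $\zeta/2$ of $\langle f\rangle_{b_j}$. Each interval of level at least $j$ is a disjoint union of such intervals $[b]$. ∎

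**The class.** On $\{\bot\}\cup([d]\times\mathbb N)$, take the functions
$$f_{\mathbf a}(\bot)=1,\qquad f_{\mathbf a}(l,x)=\mathbf 1\{x\le a_l\},\qquad \mathbf a\in\{0,1,2,\dots\}^d.$$
This class has VC dimension $d$. We call $\{l\}\times\mathbb N$ the $l$-th *chain*.

A class of infinite Littlestone dimension contains, for every $n$, points $x_0,\dots,x_n$ and functions $f_0,\dots,f_n$ with $f_a(x_b)=\mathbf 1\{b\le a\}$. This is a theorem of Shelah; see Alon et al. (2019). Our instances have finite support, so the case $d=1$ embeds in every such class, with $x_0$ as $\bot$. We can therefore prove (a) and (b) together.

**The instance.** Put
$$p:=5\varepsilon,\quad k:=\lfloor d/40\rfloor,\quad q:=k+1,\quad \zeta:=1/20,\quad m:=\lfloor4pT/q\rfloor+1.$$
We show that the learner is not $\varepsilon$-fair if
$$g\ge m\,(3+16ps/q).\tag{10}$$

In each chain $l$, independently draw intervals $J_{l,j}^\pm$ from Lemma 3, with $\delta$ chosen below. For each level $j\in[m]$ create two groups, $(j,+)$ and $(j,-)$. A draw from $(j,\pm)$ equals $(\bot,1)$ with probability $1-p$. Otherwise it is *informative*: it is a uniform point of $J^\pm_{l,j}$ in a uniform chain $l$, with label 1 for sign $+$ and label 0 for sign $-$.

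Place these $2m$ groups uniformly at random among the indices $2,\dots,g$. All remaining groups have level 0 and always produce $(\bot,1)$. A threshold between $J_{l,m}^+$ and $J_{l,m}^-$ in each chain makes no errors, so $\mathrm{OPT}=0$.

Among the groups whose loss is within $\varepsilon/2$ of the maximum, the auditor names one of least level. At level 0 it names index 1, and at other levels it prefers sign $+$. We now define three events.

**Event 1: unseen levels look alike.** At any time, let $\phi_l$ be the largest level of an informative sample received in chain $l$, or 0 if there is none. The event is that, for every submitted or returned model and every chain $l$, the model's averages over the intervals of that chain with level above the current $\phi_l$ are within $\zeta$ of one another.

Draw $s+T$ uniform points from every interval in advance, and use them to answer sampling requests. A *skeleton* of a partial run lists the auditor's answers, the group index of each sample, and each sample's type, which is either $\bot$ or a triple $(l,j,\pm)$. The numbers of samples and audits are bounded. So the number $Q$ of skeletons is finite and does not depend on $n$ or $\delta$.

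Fix a skeleton and the learner's random seed, and replay the learner with this skeleton and the pre-drawn points. If its next action produces a model, that model depends on chain $l$ only through points of level at most $\phi_l$. Condition on those levels and their points, and on all other chains and their points. If $\phi_l<m$, Lemma 3 shows that the required property fails in chain $l$ with probability at most $\delta$. If $\phi_l=m$, there is nothing to check.

Every model in the actual run arises from some skeleton. With $\delta:=1/(8dQ)$, Event 1 therefore fails with probability at most $1/8$.

**Event 2: there are at most $k$ hits.** A *hit* is an informative population draw. The expected number of hits is at most $2mps/g$, which is at most $q/8$ by (10). So Event 2 fails with probability at most $1/8$.

In the version of (b) with sampling by index, $k=0$, and a hit is an informative draw from a group not yet named. Consider a modified run in which all such requests are answered by $(\bot,1)$. It can be coupled to agree with the real run until the first hit. In the modified run, conditional on the intervals and the history, the unnamed groups of positive level are placed uniformly among the unnamed indices in $\{2,\dots,g\}$. Each request would therefore be a hit with probability at most $2mp/(g-1)$. By (10), the failure probability is again at most $1/8$.

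**Event 3: fewer than $mq$ of the $T$ draws from named groups are informative.** Their expected number is at most $pT<mq/4$. So this event fails with probability at most $1/4$.

**The learner does not reach the last level.** All three events hold with probability at least $1/2$. Assume that they do. Let $\Phi$ be the $(2k+1)$-th largest of $\phi_1,\dots,\phi_d$. It is nondecreasing in time, and at most $2k$ chains have $\phi_l>\Phi$.

By Event 1, for any submitted model, two groups of the same sign with levels above $\Phi$ have losses differing by at most
$$p\,(2k/d+\zeta)\le p/10=\varepsilon/2.$$
Consequently the auditor always names a group of level at most $\Phi+1$.

Suppose that $\Phi$ reaches $m$. Fix $j\in[m]$ and consider the sample after which $\Phi\ge j$ first holds. All groups named before that sample have level at most $j$. At least $2k+1$ chains now have $\phi_l\ge j$, and at most $k$ of them have received a hit. Each of the others has received an informative draw from a named group, of level at least $j$ and hence exactly $j$. So there are at least $q$ such draws at each of the $m$ levels. This contradicts Event 3.

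Thus $\Phi<m$ at the end of the run. In at least $d-2k$ chains, the averages of $\hat f$ over $J_{l,m}^+$ and $J_{l,m}^-$ differ by at most $\zeta$. The two intervals have opposite labels, so the losses of $\hat f$ on groups $(m,+)$ and $(m,-)$ sum to at least $p(1-2k/d)(1-\zeta)$. Therefore
$$\mathbb EF(\hat f)\ge\frac12\cdot\frac p2\Big(\frac{19}{20}\Big)^2>\varepsilon.$$
This expectation includes the random instance, so the learner fails on some fixed instance.

An $\varepsilon$-fair learner must therefore violate (10). Since $q>d/40$, this gives
$$g<\Big(1+\frac{800\,\varepsilon T}{d}\Big)\Big(3+\frac{3200\,\varepsilon s}{d}\Big)\le800\cdot3200\cdot\frac{\varepsilon^2}{d^2}\Big(T+\frac d\varepsilon\Big)\Big(s+\frac d\varepsilon\Big),$$
which proves the theorem. ∎
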